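# An Ergodic Theorem for Epi/Hypo-Sums without Convexity, with an Application to Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the normalized epi/hypo-sums of a stationary ergodic sequence of lagrangians, added one at a time, epi/hypo-converge almost surely. No convexity, concavity or continuity is required. The lagrangians and their domains are assumed integrably bounded, and the domains satisfy a nondegeneracy condition that admits mixed-integer variables. The limit need not be convex-concave. It is given by a duality formula in which the multiplier is a martingale, and for a scalar second variable this formula reduces to a separately convex envelope. As an application we find the asymptotic value of a multistage allocation problem with a fixed decision set and budgeted disturbances, both with unlimited adaptation and with a prescribed number of reviews.

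**AMS Subject Classification:** 90C15, 90C47, 49J45

**Keywords:** Ergodic theory, epi/hypo-sum, nonconvex lagrangian, martingale, separate convexity, stochastic programming.

## 1 Introduction

A basic model of stochastic programming spreads a stock of resources over many random activities:

$$(A^\nu)\qquad \text{minimize } \frac1\nu\sum_{k=1}^\nu f(\xi^k,u_k)\quad\text{subject to}\quad \frac1\nu\sum_{k=1}^\nu u_k=x\in\mathbb R^n .$$

Its optimal value is a normalized epi-sum. The laws of large numbers of Artstein and Hart [2] and of Attouch and Wets [5] describe the limit of such sums. Their most useful feature is that $f$ need not be convex. Averaging convexifies the problem, so a constant price vector is asymptotically enough to coordinate the activities.

Suppose that an opponent also spreads a stock $y\in\mathbb R^m$ over the activities. The costs are now lagrangians $L_k=L(\xi^k,\cdot,\cdot)$, and they are combined by the epi/hypo-sum

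$$(L_1+_{e/h}L_2)(x,y)=\inf_{u_1+u_2=x}\ \sup_{v_1+v_2=y}\{L_1(u_1,v_1)+L_2(u_2,v_2)\}.$$

Bagh and Casey call this the *average problem*. They proved an ergodic theorem for it [8, Theorem 5.1], following Abdulfattah's work on independent samples [1]. These results concern closed convex-concave lagrangians, for which the sum is associative and reduces to an epi-sum of convex parents. They leave open whether a limit exists without convexity, and what it is.

We answer both questions for

$$W^\nu(x,y)=\frac1\nu\Big[L_1+_{e/h}\big(L_2+_{e/h}(\cdots+_{e/h}L_\nu)\big)\Big](\nu x,\nu y).\tag{1.1}$$

Apart from measurability, we assume integrable bounds on the lagrangians and their domains, and a nondegeneracy condition that allows the budgets to be met exactly. Because the domains are bounded, our theorem does not contain the unbounded convex case of [8].

Let $F(\xi,u,q)=\sup_v\{L(\xi,u,v)+\langle q,v\rangle\}$, and let $\bar F(\cdot,q)$ be the closed convex hull of the epi-expectation of $F(\cdot,\cdot,q)$. We show that $W^\nu$ epi/hypo-converges almost surely to

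$$W(x,y)=\inf\ E\Big\{\sum_{j=1}^N\lambda_j\bar F(x_j,q_j)-\langle q_N,y\rangle\Big\}.\tag{1.2}$$

The infimum is over all $N$, all positive weights $\lambda_j$ with sum one, all finitely valued martingales $(q_j)$, and all adapted $(x_j)$ such that $\sum_j\lambda_jx_j=x$ at every outcome.

In the convex case a constant multiplier suffices. In general no bounded number of martingale steps suffices, even for a nonrandom lagrangian, and $W$ need not be convex in $x$. When $m=1$, formula (1.2) amounts to replacing $\bar F$ by its separately convex envelope. We also show that no other placement of the brackets in (1.1) gives an asymptotically larger value in the interior of the domain. For identical summands that are concave and upper semicontinuous in the second variable, all placements have the same limit there if $m=1$. This is false for $m=2$.

Several ideas come from game theory. Martingales of dual variables are central to repeated games with incomplete information (Aumann and Maschler [7], De Meyer [16]), and the closest formula to (1.2) that we know is that of Cardaliaguet and Rainer [13]. The link between martingales and separate convexity is due to Aumann and Hart [6]. Our use of the minimax theorem to steer a cumulative vector is in the spirit of Blackwell [12]. Two other lines of work are related. Bardi and Faggian [9] give Hopf-type upper and lower estimates for nonconvex Hamilton-Jacobi equations, which are continuous-time counterparts of the recursion (1.1). Vu, Loiseau and Silva [19] treat allocation games with many battlefields, but with simultaneous moves and mixed strategies.

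Section 2 develops the deterministic tools and Section 3 gives the probabilistic setting. Section 4 proves limit theorems for the parents. Section 5 contains the ergodic theorem and three examples. Section 6 treats multistage stochastic programs.

## 2 Epi/Hypo-Analysis

We write $\sigma_A$ for the support function of a set $A$. A *lagrangian* is a bounded real function $L$ on a product $U\times V$ of nonempty bounded subsets of $\mathbb R^n$ and $\mathbb R^m$. We set $L(x,y)=+\infty$ if $x\notin U$, and $L(x,y)=-\infty$ if $x\in U$ and $y\notin V$. Its *parent* is

$$F(u,q)=\sup_{v\in V}\{L(u,v)+\langle q,v\rangle\},$$

which is convex in $q$.

As in [4, 8], $W^\nu$ *epi/hypo-converges* to $W$ if at every $(x,y)$:

(a) for every $x^\nu\to x$ there is $y^\nu\to y$ with $\liminf W^\nu(x^\nu,y^\nu)\ge W(x,y)$;

(b) for every $y^\nu\to y$ there is $x^\nu\to x$ with $\limsup W^\nu(x^\nu,y^\nu)\le W(x,y)$.

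Let $L_k$ be lagrangians on $U_k\times V_k$ with parents $F_k$. Put $U_I=\sum_{k\in I}U_k$ and $V_I=\sum_{k\in I}V_k$. In the sum $L_1+_{e/h}L_2$ the variables range over $u_i\in U_i$ and $v_i\in V_i$. The result is a lagrangian on $(U_1+U_2)\times(V_1+V_2)$, and by definition its parent $F_{12}$ satisfies

$$F_{12}(u_1+u_2,q)\le F_1(u_1,q)+F_2(u_2,q).\tag{2.1}$$

A *bracketing* $T$ of an interval $I$ of integers is a binary tree whose leaves are the elements of $I$ in order. It defines an iterated sum $L_T$ on $U_I\times V_I$, with parent $F_T$.

A *schedule* $\mathcal B$ is a partition of $[1,\nu]=\{1,\dots,\nu\}$ into consecutive intervals $B_1,\dots,B_M$, called rounds. For budgets $a\in U_{[1,\nu]}$ and $b\in V_{[1,\nu]}$ it defines a game. In round $j$ the minimizer chooses $u_k\in U_k$ for all $k\in B_j$, and then the maximizer chooses $v_k\in V_k$ for all $k\in B_j$. Moves must be *admissible*, meaning that they can be completed to sequences with $\sum u_k=a$ and $\sum v_k=b$. The payoff is $\sum L_k(u_k,v_k)$.

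Let $J_{\mathcal B}(a,b)$ be the value obtained by alternating the infima and suprema. By backward induction it is the infimum of the payoffs that the minimizer can guarantee. For the schedule $\mathcal B_0$ of singletons, $J_{\mathcal B_0}(a,b)=\nu W^\nu(a/\nu,b/\nu)$.

We now construct the limit. Let $X\subset\mathbb R^n$ be convex, and let $\bar F:X\times\mathbb R^m\to\mathbb R$ be bounded below by an affine function of $q$. An *$N$-step plan from $(x,q)$* consists of positive weights $\lambda_1,\dots,\lambda_N$ with sum one, and an adapted sequence $(x_j,q_j)\in X\times\mathbb R^m$ on a finite filtered probability space, such that

$$(q_j)\text{ is a martingale},\qquad Eq_1=q,\qquad \sum_j\lambda_jx_j=x\ \text{ at every outcome}.$$

Its *cost* is $E\sum_j\lambda_j\bar F(x_j,q_j)$. We often view a plan as a finite tree of depth $N$. Let $\Phi_N(x,q)$ be the infimum of the costs. A step can be split in two, so $\Phi_N$ is nonincreasing in $N$. Its limit $\Phi$ is finite.

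Call a triple $(x,q,c)$ *attainable* if some plan from $(x,q)$ has cost $c$, and *elementary* if $c=\bar F(x,q)$.

**Lemma 2.1.** *The attainable triples form the smallest set that contains the elementary triples and is closed under*

*(R) convex combinations of two triples with the same $x$;*

*(P) convex combinations of two triples with the same $q$, one of which is elementary.*

*Consequently $\Phi$ is the largest real function $\Psi\le\bar F$ that is convex in $q$ and satisfies*

$$\Psi(\lambda x_1+(1-\lambda)x_2,q)\le\lambda\bar F(x_1,q)+(1-\lambda)\Psi(x_2,q),\qquad 0<\lambda<1.\tag{2.2}$$

**Proof.** For (R), split steps until the two plans have the same weights, and choose between the plans by an initial coin toss. For (P), put a deterministic step in front of a plan.

Conversely, condition an $N$-step plan on its first node. Each conditional plan is elementary if $N=1$, and arises by (P) from an $(N-1)$-step plan otherwise. The original triple follows from these by repeated use of (R).

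Closure under the two operations shows that $\Phi$ has the stated properties. If $\Psi$ has them, then $\Psi(x,q)\le c$ holds for elementary triples and is preserved by both operations. Hence $\Psi\le\Phi$. □

A function is *separately convex* if it is convex in $x$ for each $q$ and convex in $q$ for each $x$.

**Theorem 2.2.** *Every separately convex minorant of $\bar F$ is at most $\Phi$. If $m=1$, then $\Phi$ is the largest such minorant.*

**Proof.** The first assertion follows from Lemma 2.1. For the second, let $t_1,t_2$ be attainable triples with the same $q\in\mathbb R$, and let $0<\theta<1$. It suffices to show that $t=\theta t_1+(1-\theta)t_2$ is attainable. We use induction on the total number of operations in derivations of $t_1$ and $t_2$. If either triple is elementary, apply (P).

Suppose that $t_1$ arises by (P) from an elementary triple $t_0$ and a triple $t_1'$. Then $t$ is a convex combination of $t_0$ with a convex combination of $t_1'$ and $t_2$. The latter is attainable by induction, so (P) applies. The same argument applies to $t_2$.

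Otherwise each $t_i$ arises by (R) from triples $t_i^-,t_i^+$ with multipliers $q_i^-\le q\le q_i^+$. If $q_i^-=q_i^+$ for some $i$, apply the induction hypothesis with each of $t_i^\pm$ in place of $t_i$, and then apply (R).

In the remaining case, let $t_i(s)$ be the point of the segment $[t_i^-,t_i^+]$ with multiplier $s$, and put

$$t(s)=\theta t_1(s)+(1-\theta)t_2(s),\qquad \max_iq_i^-\le s\le\min_iq_i^+ .$$

At either endpoint one of the $t_i(s)$ equals $t_i^-$ or $t_i^+$, and so has a shorter derivation. The derivation of the other is no longer than before. Thus $t(s)$ is attainable at both endpoints, and (R) gives $t=t(q)$. □

## 3 Probabilistic Framework

Let $(\Xi,\mathcal S,P)$ be a complete probability space, and let $\xi^1,\xi^2,\dots$ be a stationary ergodic sequence in $\Xi$ with marginal $P$. For each $\xi$, let $L(\xi,\cdot,\cdot)$ be a lagrangian on $U(\xi)\times V(\xi)$ with parent $F(\xi,\cdot,\cdot)$. A subscript $k$ denotes evaluation at $\xi^k$.

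Let $\Gamma\subset\mathbb R^n$ and $\Lambda\subset\mathbb R^m$ be products of copies of $\mathbb R$ and $\mathbb Z$. Fix $\rho>0$. The *cell* of such a group is obtained by replacing each factor $\mathbb R$ by $[0,\rho]$ and each factor $\mathbb Z$ by $\{0,1\}$. From now on we assume:

**(H1)** There is an integrable $\kappa$ such that $|u|$, $|v|$ and $|L(\xi,u,v)|$ are at most $\kappa(\xi)$ on $U(\xi)\times V(\xi)$. We put $\bar\kappa=E\kappa$.

**(H2)** For each $q$, the function $F(\cdot,\cdot,q)$, which is $+\infty$ for $u\notin U(\xi)$, is jointly measurable.

**(H3)** $U(\xi)\subset\Gamma$ and $V(\xi)\subset\Lambda$. On some event of positive probability, $U(\xi)$ contains a translate of the cell of $\Gamma$. The same holds for $V(\xi)$ and $\Lambda$, possibly on another event.

For continuous variables, (H3) asks that the domains contain small cubes with positive probability.

Define

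$$h(\xi,p,q)=\inf_{u\in U(\xi)}\{F(\xi,u,q)-\langle p,u\rangle\},\qquad \bar h=Eh .$$

By (H2) and the measurable projection theorem [15, Chapter III], $h$ is measurable. It is $\kappa(\xi)$-Lipschitz in $p$ and in $q$, and

$$|h(\xi,p,q)+\sigma_{U(\xi)}(p)-\sigma_{V(\xi)}(q)|\le\kappa(\xi).$$

Scaling $p$ or $q$ in this inequality shows that both support functions are measurable. Let $X$ and $Y$ be the compact convex sets with support functions $E\sigma_{U(\xi)}$ and $E\sigma_{V(\xi)}$. By (H3) they have nonempty interiors. Put

$$\bar F(x,q)=\sup_p\{\langle p,x\rangle+\bar h(p,q)\}.$$

Then $\bar F=+\infty$ for $x\notin X$, and

$$|\bar F(x,q)-\sigma_Y(q)|\le\bar\kappa\qquad(x\in X).\tag{3.1}$$

Near-minimizers in the definition of $h$ can be selected measurably [15, Chapter III]. Hence $-\bar h(\cdot,q)$ is the conjugate of the epi-expectation

$$x\mapsto\inf\{EF(\xi,u(\xi),q): u(\xi)\in U(\xi)\text{ measurable},\ Eu=x\},\tag{3.2}$$

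and $\bar F(\cdot,q)$ is the closed convex hull of (3.2).

With $\Phi_N$ and $\Phi$ as in Section 2, define for $x\in X$

$$W_N(x,y)=\inf_q\{\Phi_N(x,q)-\langle q,y\rangle\},\qquad W(x,y)=\inf_q\{\Phi(x,q)-\langle q,y\rangle\}.$$

Set both equal to $+\infty$ for $x\notin X$. Then $W=\inf_NW_N$ is the function (1.2). These functions are concave in $y$. By (3.1) they lie in $[-\bar\kappa,\bar\kappa]$ on $X\times Y$, and equal $-\infty$ when $x\in X$ and $y\notin Y$.

Ergodicity enters through scalarization, as in Korf and Wets [17]. Apply Birkhoff's theorem to $\kappa$, to the indicators of the two events in (H3), and to $h(\cdot,p,q)$, $\sigma_{U(\cdot)}(p)$ and $\sigma_{V(\cdot)}(q)$ for rational $p,q$. **Until the end of Section 5 we fix a sample path on which all these averages converge to their expectations.** The Lipschitz bounds make the convergence locally uniform in $(p,q)$. Also $\max_{k\le\nu}\kappa_k=o(\nu)$, so

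$$\sum_{k\le\nu}\kappa_k^2=o(\nu^2).\tag{3.3}$$

A sequence of sets $I=I^\nu\subset[1,\nu]$, defined for infinitely many $\nu$, is *thick* if each $I^\nu$ is a union of a bounded number of intervals and $\liminf|I^\nu|/\nu>0$. Taking differences of partial sums shows that the averages above also converge over thick sets.

The next lemma is a variant of the laws of large numbers in [2, 3].

**Lemma 3.1.** *Let $I$ be thick.*

*(a) The sets $U_I/|I|$ and their convex hulls converge to $X$ in Hausdorff distance.*

*(b) For $x\in X$ and $q\in\mathbb R^m$ there are $u_k\in U_k$, depending on $\nu$, such that*

$$\frac1{|I|}\sum_{k\in I}u_k\to x,\qquad \limsup\frac1{|I|}\sum_{k\in I}F_k(u_k,q)\le\bar F(x,q).$$

*(c) If the sets $I$ are intervals, $a^\nu\in\Gamma$ and $a^\nu/|I|\to x\in\operatorname{int}X$, then $a^\nu\in U_I$ for large $\nu$.*

*Parts (a) and (c) also hold for $V$, $Y$ and $\Lambda$.*

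**Proof.** Suppose that $A_k$ lies in the ball of radius $r_k$ about $0$. Then every point of $\sum\operatorname{conv}A_k$ is within $(\sum r_k^2)^{1/2}$ of $\sum A_k$. To see this, write the point as the mean of a sum of independent random points of the $A_k$ and compute the variance, as in [14]. Together with (3.3) and the convergence of the support functions, this proves (a).

For (b), apply the same argument to

$$G_k=\{(u,s):u\in U_k,\ F_k(u,q)\le s\le\kappa_k(1+|q|)\}.$$

The support function of $G_k$ is $-h_k(p,q)$ at $(p,-1)$, and $\sigma_{U_k}(p)+t\kappa_k(1+|q|)$ at $(p,t)$ for $t\ge0$. So the averages of the $G_k$ converge to a compact convex set. The point $(x,\bar F(x,q))$ satisfies all the supporting inequalities of that set, which proves (b).

For (c), split $I$ into intervals $I'$ and $I''$ with $|I''|/|I|\to\delta$, where $\delta>0$ is small. A positive proportion of the sets $U_k$ with $k\in I''$ contain a translate of the cell. Thus, for some $c>0$, the set $U_{I''}$ contains every point of $\Gamma$ within distance $c\nu$ of some $z\in\operatorname{conv}U_{I''}$. Since $|z|\le(\delta\bar\kappa+o(1))|I|$, we have $(a^\nu-z)/|I'|\in X$ for small $\delta$ and large $\nu$. By (a) there is $a'\in U_{I'}$ with $|a^\nu-z-a'|=o(\nu)$. Then $a^\nu-a'\in U_{I''}$ for large $\nu$. □

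Arguing by subsequences, (a) and (c) hold uniformly over intervals of length at least $\varepsilon\nu$. Part (c) also holds uniformly when $a^\nu/|I|$ ranges over a compact subset of $\operatorname{int}X$.

## 4 Ergodic Theorems for the Parents

We begin with an upper bound that holds for all bracketings. For $x\in\operatorname{int}X$ put

$$\Psi(x,q)=\sup\ \limsup_\nu\frac{F_T(a^\nu,q)}{|I|}.$$

The supremum is over all thick sequences of intervals $I$, all bracketings $T$ of these intervals, and all $a^\nu\in\Gamma$ with $a^\nu/|I|\to x$. The function $\Psi$ is convex in $q$. By (H1) and Lemma 3.1(c), $|\Psi(x,q)-\sigma_Y(q)|\le\bar\kappa$.

**Theorem 4.1.** *Let $x\in X$, $x_0\in\operatorname{int}X$ and $0<\delta<1$. Then*

$$\Psi((1-\delta)x+\delta x_0,q)\le\Phi(x,q)+2\delta\bar\kappa .$$

*In particular, $\Psi\le\Phi$ on $\operatorname{int}X\times\mathbb R^m$.*

**Proof.** We first prove (2.2) for $x_1,x_2\in\operatorname{int}X$. Take $I,T,a^\nu$ as above with $a^\nu/|I|\to\lambda x_1+(1-\lambda)x_2$. Pass to a subsequence on which the upper limit is a limit, and fix $0<\eta<1-\lambda$.

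We select large disjoint subtrees that hold about $(1-\lambda)|I|$ leaves. Start at the root with the target $s=(1-\lambda)|I|$. While $s>\eta|I|$, examine a largest child of the current node.

- If it has more than $s$ leaves, move to it.
- Otherwise select it, subtract its number of leaves from $s$, and move to the other child.

The current node always has more than $s$ leaves, so each selected subtree has more than $\eta|I|/2$ leaves. We obtain a bounded, nonzero number of subtrees $T_i$ on thick intervals $I_i$. The remaining leaves form a thick set $R$. Along a further subsequence the number of subtrees is constant, and $|R|/|I|\to\lambda+\tau$ with $0\le\tau\le\eta$.

Choose $u_k$, $k\in R$, by Lemma 3.1(b) for the point $x'=(\lambda x_1+\tau x_2)/(\lambda+\tau)$. The remaining budget $a^\nu-\sum_Ru_k$ can be written as $\sum_ia_i$ with $a_i\in\Gamma$ and $a_i/|I_i|\to x_2$. By Lemma 3.1(c), $a_i\in U_{I_i}$ for large $\nu$. Repeated use of (2.1) gives

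$$F_T(a^\nu,q)\le\sum_{k\in R}F_k(u_k,q)+\sum_iF_{T_i}(a_i,q).$$

Since $\bar F$ is convex in $x$,

$$\begin{aligned}\lim\frac{F_T(a^\nu,q)}{|I|}&\le(\lambda+\tau)\bar F(x',q)+(1-\lambda-\tau)\Psi(x_2,q)\\&\le\lambda\bar F(x_1,q)+(1-\lambda)\Psi(x_2,q)+2\eta\bar\kappa .\end{aligned}$$

Letting $\eta\to0$ proves (2.2). Taking $x_1=x_2$ gives $\Psi\le\bar F$.

By convexity and (3.1), $\bar F((1-\delta)x+\delta x_0,q)\le\bar F(x,q)+2\delta\bar\kappa$. Therefore

$$(x,q)\mapsto\Psi((1-\delta)x+\delta x_0,q)-2\delta\bar\kappa$$

has all the properties in Lemma 2.1 on $X\times\mathbb R^m$, and so is at most $\Phi$. For the last assertion take $x_0=x$ and let $\delta\to0$. □

For the lower bound we use a finite version of (1.2). Fix $K>0$ and a schedule $\mathcal B=(B_1,\dots,B_M)$. For $a\in U_{[1,\nu]}$ and $b\in\mathbb R^m$ put

$$D_{\mathcal B}(a,b)=\inf\Big\{E\sum_{j=1}^M\sum_{k\in B_j}F_k(u_k,q_j)-\langle Eq_1,b\rangle\Big\}.\tag{4.1}$$

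The infimum is over finite filtered probability spaces, martingales $(q_j)$ with $|q_j|\le K$, and random $u_k\in U_k$. We require that $u_k$ be known at time $j$ for $k\in B_j$, and that $\sum u_k=a$ at every outcome.

**Theorem 4.2.** *Let $a^\nu\in U_{[1,\nu]}$, $a^\nu/\nu\to x$ and $b^\nu/\nu\to y$.*

*(a) For any schedules $\mathcal B$ with at most $N$ rounds, $\liminf\nu^{-1}D_{\mathcal B}(a^\nu,b^\nu)\ge W_N(x,y)$.*

*(b) For every $N$, $\liminf\nu^{-1}D_{\mathcal B_0}(a^\nu,b^\nu)\ge W_N(x,y)-\bar\kappa K/\sqrt N$.*

**Proof.** (a) Pass to a subsequence that attains the lower limit, on which $M$ is constant and $|B_j|/\nu\to\lambda_j$. Take a process within $1$ of the infimum in (4.1). Label the nodes at depth $j$ of its tree by

$$q_j,\qquad z_j=\frac1\nu\sum_{k\in B_j}u_k,\qquad c_j=\frac1\nu\sum_{k\in B_j}F_k(u_k,q_j).$$

Work from the leaves to the root. By Carathéodory's theorem we can retain at most $m+2$ children of each node, with new probabilities, while preserving the conditional means of the next multiplier and of the sum of the remaining $c_j$. The identity $\sum z_j=a^\nu/\nu$ still holds on every path.

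The trees now have bounded size and bounded labels. Along a subsequence they have the same shape, and all labels and probabilities converge. Before the limit, each node satisfies

$$c_j\ge\langle p,z_j\rangle+\frac1\nu\sum_{k\in B_j}h_k(p,q_j)\qquad\text{for all }p .$$

If $\lambda_j>0$, the limiting labels therefore satisfy $x_j:=z_j/\lambda_j\in X$ and $c_j\ge\lambda_j\bar F(x_j,q_j)$. If $\lambda_j=0$, the limits of $z_j$ and $c_j$ vanish, and we omit time $j$. After deleting branches of probability zero, we have a plan with at most $N$ steps from $(x,q)$, where $q=\lim Eq_1$. This proves (a).

(b) Take any process $(u_k,q_k)$ for $\mathcal B_0$. Let $\mathcal B$ have $N$ rounds of asymptotically equal length. Let $\hat q_j$ be the last multiplier in $B_j$, and put $\hat q_0=Eq_1$. The $u_k$ and $\hat q_j$ form a process for $\mathcal B$.

Put $d_j=(E|\hat q_j-\hat q_{j-1}|^2)^{1/2}$. Martingale increments are orthogonal, so $\sum d_j^2\le K^2$, and $E|q_k-\hat q_j|\le d_j$ for $k\in B_j$. The parent $F_k$ is $\kappa_k$-Lipschitz in $q$. Hence replacing $q_k$ by $\hat q_j$ changes the objective by at most

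$$\sum_jd_j\sum_{k\in B_j}\kappa_k\le(\bar\kappa+o(1))\,\frac{\nu K}{\sqrt N}.$$

Now apply (a). □

## 5 Ergodic Theorems for Random Lagrangians

The next lemma replaces convex duality. It shows that the maximizer can nearly collect the value (4.1), although the payoffs are not concave and the budget must be met exactly.

**Lemma 5.1.** *Suppose that the closed ball of radius $3r>0$ about $y$ lies in $Y$. Let $0<\varepsilon<1$ and $K=2\bar\kappa/(r\varepsilon^2)$. Let $a^\nu\in U_{[1,\nu]}$, $b^\nu\in\Lambda$ and $b^\nu/\nu\to y$. Then, for any schedules $\mathcal B$,*

$$J_{\mathcal B}(a^\nu,b^\nu)\ge D_{\mathcal B}(a^\nu,b^\nu)-4\varepsilon\bar\kappa\nu-o(\nu).$$

**Proof.** Write $a=a^\nu$ and $b=b^\nu$. By Lemma 3.1(c), for large $\nu$ we have $b=\sum v_k'$ with $v_k'\in V_k$. Since $F_k(u,q)\ge\langle q,v_k'\rangle-\kappa_k$,

$$D_{\mathcal B}(a,b)\ge-\sum_k\kappa_k.\tag{5.1}$$

*Step 1: relaxed replies.* Let $D_j$ denote (4.1) for the rounds $j,\dots,M$, and put $D_{M+1}(0,\beta)=-K|\beta|$. Suppose that the minimizer has budget $\alpha$ before round $j$, and makes admissible moves $u_k$, $k\in B_j$, which leave $\alpha'$.

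Let $C$ be the set of pairs (expected sum of the parents, mean multiplier) of the processes that define $D_{j+1}(\alpha',\cdot)$. For $j=M$ take $C=\{0\}\times\{|q|\le K\}$. The set $C$ is bounded, and it is convex because two processes can be mixed by a coin toss. Put

$$S=\sum_{k\in B_j}\operatorname{conv}\{(L_k(u_k,v),v):v\in V_k\}.$$

A process with pair $(c,q)\in C$ can be preceded by a deterministic round with the moves $u_k$ and multiplier $q$. Hence, for every $\beta$,

$$\begin{aligned}D_j(\alpha,\beta)&\le\inf_{(c,q)\in C}\ \sup_{(l,v)\in S}\{l+c-\langle q,\beta-v\rangle\}\\&=\sup_{(l,v)\in S}\{l+D_{j+1}(\alpha',\beta-v)\}.\end{aligned}$$

The equality is the minimax theorem for a bi-affine function on bounded convex sets.

Start with $\beta=b$. In each round choose $(l,v)$ within $1/\nu$ of the last supremum, and replace $\beta$ by $\beta-v$. This gives, for each $k\in B_j$, a finitely supported probability $\mu_k$ on $V_k$, with mean $\bar v_k$ and mean payoff $l_k$. It depends only on the moves announced so far.

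Put $e=b-\sum_k\bar v_k$. Summing over the rounds gives $D_{\mathcal B}(a,b)\le\sum l_k-K|e|+1$. With (5.1), this yields

$$\sum_kl_k\ge D_{\mathcal B}(a,b)-1,\qquad |e|\le\frac{2\sum_k\kappa_k+1}{K}=r\varepsilon^2\nu+o(\nu),\tag{5.2}$$

whatever the minimizer does.

*Step 2: actual replies.* Choose $v_k^0\in V_k$, depending on $\nu$, such that

$$\max_{k\le\nu}\Big|\sum_{i\le k}v_i^0-ky\Big|=o(\nu).$$

This is possible by Lemma 3.1(a), applied on nearly equal blocks whose number tends to infinity sufficiently slowly.

Fix a strategy of the minimizer that guarantees $J_{\mathcal B}(a,b)+1$. The maximizer draws successive proposals $w_k$ with conditional law $(1-\varepsilon)\mu_k+\varepsilon\delta_{v_k^0}$. The actual moves are $v_k=w_k$ until the first inadmissible proposal, and any admissible moves from then on. The $\mu_k$ and $w_k$ are generated up to $k=\nu$ in either case. All of this takes place on a finite probability space.

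The sums $Z_k=\sum_{i\le k}(w_i-(1-\varepsilon)\bar v_i-\varepsilon v_i^0)$ form a martingale. By Doob's inequality and (3.3), $E\max_k|Z_k|^2=o(\nu^2)$. Moreover,

$$b-\sum_{i\le k}w_i=(1-\varepsilon)\Big(e+\sum_{i>k}\bar v_i\Big)+\varepsilon\Big(b-\sum_{i\le k}v_i^0\Big)-Z_k .$$

Divide by $\nu-k$, where $k\le(1-\varepsilon)\nu$. By (5.2) and Lemma 3.1(a), with probability tending to one all these quotients are within $2r\varepsilon$ of $(1-\varepsilon)Y+\varepsilon y$. They then lie in a fixed compact subset of $\operatorname{int}Y$. By Lemma 3.1(c), $b-\sum_{i\le k}w_i\in V_{[k+1,\nu]}$ for all these $k$. Thus, with probability tending to one, $v_k=w_k$ for all $k\le(1-\varepsilon)\nu$.

The conditional mean of $L_k(u_k,w_k)$ is at least $l_k-2\varepsilon\kappa_k$. Therefore

$$J_{\mathcal B}(a,b)+1\ge E\sum_kL_k(u_k,v_k)\ge E\sum_kl_k-2\varepsilon\sum_k\kappa_k-2\sum_{k>(1-\varepsilon)\nu}\kappa_k-o(\nu).$$

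The lemma follows from (5.2). □

We can now prove the main result.

**Ergodic Theorem 5.2.** *Assume (H1)–(H3). Almost surely the following statements hold.*

*(i) $W^\nu$ epi/hypo-converges to $W$ on $\mathbb R^n\times\mathbb R^m$.*

*(ii) Whenever $a^\nu\in\Gamma$, $b^\nu\in\Lambda$ and $(a^\nu,b^\nu)/\nu\to(x,y)\in\operatorname{int}X\times\operatorname{int}Y$,*

$$W^\nu(a^\nu/\nu,b^\nu/\nu)\to W(x,y).$$

*For arbitrary bracketings $T^\nu$ of $[1,\nu]$, we have $\limsup\nu^{-1}L_{T^\nu}(a^\nu,b^\nu)\le W(x,y)$.*

*Moreover, if $x\in\operatorname{int}X$ and the ball of radius $3r>0$ about $y$ lies in $Y$, then*

$$0\le W_N(x,y)-W(x,y)\le6\bar\kappa\,(\bar\kappa/r)^{1/3}N^{-1/6}.\tag{5.3}$$

**Proof.** Let $x\in X$, $y\in\operatorname{int}Y$ and $(x^\nu,y^\nu)\to(x,y)$, with $\nu y^\nu\in\Lambda$. If $\nu x^\nu\notin U_{[1,\nu]}$, then $W^\nu(x^\nu,y^\nu)=+\infty$. For the other indices we use Lemma 5.1 and Theorem 4.2(b), and obtain

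$$\liminf W^\nu(x^\nu,y^\nu)\ge W_N(x,y)-\frac{2\bar\kappa^2}{r\varepsilon^2\sqrt N}-4\varepsilon\bar\kappa.\tag{5.4}$$

Letting $N\to\infty$ and then $\varepsilon\to0$ gives

$$\liminf W^\nu(x^\nu,y^\nu)\ge W(x,y).\tag{5.5}$$

On the other hand, for every bracketing and every $q$,

$$L_T(a,b)\le F_T(a,q)-\langle q,b\rangle.\tag{5.6}$$

Statement (ii) follows from (5.5), (5.6) and Theorem 4.1.

To obtain (5.3), combine (ii) with (5.4) for $\varepsilon^3=\bar\kappa/(r\sqrt N)$. If this gives $\varepsilon\ge1$, use $W_N-W\le2\bar\kappa$ instead.

It remains to prove (i). If $x\notin X$ and $x^\nu\to x$, then $W^\nu(x^\nu,\cdot)=+\infty$ for large $\nu$, so both conditions hold. Let $x\in X$.

Condition (a) is trivial for $y\notin Y$, and follows from (5.5) for $y\in\operatorname{int}Y$. For a boundary point $y$, apply (5.5) at $y_\delta=(1-\delta)y+\delta y_0$ with $y_0\in\operatorname{int}Y$. Concavity gives $W(x,y_\delta)\ge W(x,y)-2\delta\bar\kappa$. A diagonal sequence with $\delta\to0$ proves (a).

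For (b), let $y^\nu\to y$. Fix $q$, $\delta$ and $x_0\in\operatorname{int}X$. Take $a^\nu\in\Gamma$ with $a^\nu/\nu\to(1-\delta)x+\delta x_0$. By (5.6) and Theorem 4.1,

$$\limsup W^\nu(a^\nu/\nu,y^\nu)\le\Phi(x,q)-\langle q,y\rangle+2\delta\bar\kappa .$$

Let $q$ run through a minimizing sequence, let $\delta\to0$, and diagonalize. □

Suppose that $U(\xi)$ is convex and $L(\xi,\cdot,v)$ is convex. Then $F(\xi,\cdot,\cdot)$ is jointly convex, $h$ is convex in $q$, and $\bar F$ is jointly convex. Theorem 2.2 gives $\Phi=\bar F$, which is the closed form of the limiting parent in [8].

Without convexity, associativity can still be recovered in the limit.

**Corollary 5.3.** *Let $L$ be nonrandom and satisfy (H1)–(H3). Suppose that $m=1$, that $V$ is a compact interval, and that each $L(u,\cdot)$ is concave and upper semicontinuous. For $a^\nu,b^\nu$ as in Theorem 5.2(ii) and arbitrary bracketings $T^\nu$,*

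$$\nu^{-1}L_{T^\nu}(a^\nu,b^\nu)\to W(x,y).$$

**Proof.** By Theorem 5.2(ii), it suffices to show that $L_T(a,b)\ge sW(a/s,b/s)$ for every tree with $s$ leaves. For $s=1$ this follows from $L(u,v)=\inf_q\{F(u,q)-qv\}$ and $\Phi\le F$.

Let the two branches of $T$ have $s_1$ and $s_2$ leaves, and let $a=a_1+a_2$ be a feasible split. Here $Y=V$, and $W(x,\cdot)=-\infty$ off $V$. The finite convex functions $\Phi(a_i/s_i,\cdot)$ satisfy Fenchel duality, so

$$\sup_{b_1+b_2=b,\ b_i\in s_iV}\ \sum_is_iW(a_i/s_i,b_i/s_i)=\inf_q\Big\{\sum_is_i\Phi(a_i/s_i,q)-qb\Big\}.$$

By Theorem 2.2, $\Phi$ is convex in $x$, so the right side is at least $sW(a/s,b/s)$. Induction completes the proof. □

**Cautionary Note to the Reader:** Experience with epi-sums suggests that the limit should be convex in $x$, that finitely many changes of the multiplier should suffice, and that brackets should never matter in the limit. All three expectations fail, even for nonrandom lagrangians that are linear in $v$.

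**Example 5.4 (no convexification).** Let $U=\{0,1\}$, $V=[0,1]$ and $L(u,v)=uv$. Then $\bar F(x,q)=x(1+q)^++(1-x)q^+$ is separately convex. Thus $\Phi=\bar F$, and $W(x,y)=\min(x,y)$ on $[0,1]^2$. Replacing $U$ by its convex hull would give $xy$.

**Example 5.5 (no finite number of steps).** We use the four-point configuration of [6, 18]. Let $U=\{0,1,2,3\}$, $V=[-1,1]$ and $L(u,v)=-\gamma(u)v$, where $\gamma$ takes the values $2,0,3,1$ in that order. Then $F(u,q)=|q-\gamma(u)|$ vanishes on

$$A=\{(0,2),(1,0),(2,3),(3,1)\}.$$

In the cycle $(1,2),(2,2),(2,1),(1,1)$, each point is the midpoint of a horizontal or vertical segment joining the next point to a point of $A$. Since $\Phi\ge0$ is separately convex, $\Phi(1,2)\le\Phi(1,2)/16$. Hence $\Phi$ vanishes on the cycle and at $(3/2,2)$. It follows that $W(3/2,0)=0$.

Let $d$ be the distance to $A$. Fix a horizontal or vertical line, and let $z_0\in A$ be nearest to it. The other points of $A$ are at distance at least $1/2$ from the line, and $A$ has diameter less than $4$. So $d(z)\le|z-z_0|\le9d(z)$ on the line. For convex combinations of points on the line this gives

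$$\sum\theta_id(z_i)\ge\tfrac19\,d\Big(\sum\theta_iz_i\Big).$$

Since $F\ge d$, we have $\bar F\ge d/9$. Conditioning on the first node of a plan gives $\Phi_N\ge81^{-N}d$ by induction. Therefore

$$W_N(3/2,0)\ge\tfrac12\,81^{-N}>W(3/2,0)\qquad\text{for every }N.$$

**Example 5.6 (brackets matter when $m=2$).** Let $U=\{0,\dots,5\}$, let $V$ be the closed unit disc, and let $L(u,v)=-\langle\gamma(u),v\rangle$. Here $\gamma$ takes the values $e_1,-e_1,e_1,e_2,-e_2,e_2$ in that order. Again $F(u,q)=|q-\gamma(u)|$.

Let $\nu=4s$, and let the root of $T$ split the indices into equal halves $T'$ and $T''$. By (2.1), $F_{T'}(2s,e_1)\le0$, using $s$ zeros and $s$ twos. Also $F_{T'}(2s,-e_1)\le0$, using only ones. Hence $F_{T'}(2s,0)\le0$. In the same way $F_{T''}(8s,0)\le0$. It follows that $L_T(5\nu/2,0)\le0$.

Now take any plan with $x=5/2$ and cost $c$, and put $f_j=\bar F(x_j,q_j)$. At each node choose a probability on $U$ with mean $x_j$ under which $|q_j-\gamma(u)|$ has mean $f_j$. Let $g_j$ be the mean of $\gamma(u)$ under this probability. Then $|g_j|\le1$, $|q_j-g_j|\le f_j$ and $|q_j|\ge1-f_j$. Thus $|g_j|^2\ge2|g_j|-1\ge1-4f_j$. For $i\le j$, the martingale property gives

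$$E\langle g_i,g_j\rangle\ge E\langle g_i,q_i\rangle-Ef_j\ge1-5Ef_i-Ef_j .$$

Hence $E|\sum_j\lambda_jg_j|^2\ge1-10c$.

At every outcome, $\sum_j\lambda_jg_j$ is the mean of $\gamma$ under a probability on $U$ with mean $5/2$. Such a probability gives $\{0,1,2\}$ a mass $t\in[1/6,5/6]$. So $|\sum_j\lambda_jg_j|^2\le t^2+(1-t)^2\le26/36$, and $c\ge1/36$. The sums (1.1) therefore tend to $W(5/2,0)\ge1/36$, whereas those bracketed by $T$ are nonpositive.

## 6 Application: Stochastic Programming

Assume (H1)–(H3), and suppose that the decision set $U(\xi)=U$ is nonrandom. In period $k$ a planner observes $\xi^k$ and chooses $u_k\in U$. A disturbance $v_k\in V(\xi^k)$ then occurs, and the planner pays $L(\xi^k,u_k,v_k)$. For instance, one may take

$$L(\xi,u,v)=f_0(\xi,u)+\langle g(\xi,u),v\rangle$$

with nonconvex $f_0$ and $g$ and with mixed-integer decisions.

The decisions must total $a^\nu\in\Gamma$. The disturbances total $b^\nu\in\Lambda$ and are otherwise arbitrary, in the spirit of the budgets of uncertainty of [11]. We suppose that

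$$(a^\nu,b^\nu)/\nu\to(x,y)\in\operatorname{int}X\times\operatorname{int}Y .\tag{6.1}$$

A *policy* $\pi$ chooses an admissible $u_k$ from $\xi^1,\dots,\xi^k$ and $v_1,\dots,v_{k-1}$. Its worst-case average cost on the sample path is

$$C^\nu(\pi)=\sup\Big\{\frac1\nu\sum_kL(\xi^k,u_k,v_k):v_k\in V(\xi^k),\ \sum_kv_k=b^\nu\Big\}.$$

Thus the disturbances may exploit the whole sample path, while the planner cannot. A policy has *$N$ rounds* if, for some preset schedule with at most $N$ rounds, its decisions use only the disturbances of earlier rounds. It then reviews the disturbances at most $N-1$ times. This restriction is related to the finite adaptability of [10].

On a fixed sample path every policy is a strategy in the game of Section 2. Hence $C^\nu(\pi)\ge\nu^{-1}J_{\mathcal B}(a^\nu,b^\nu)$ for its schedule $\mathcal B$, with $\mathcal B=\mathcal B_0$ for an unrestricted policy. Theorem 5.2 gives the asymptotic lower bound $W(x,y)$. For $N$ rounds, Lemma 5.1 and Theorem 4.2(a) give the lower bound $W_N(x,y)$.

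We now construct policies that match these bounds. Take an $N$-step plan from $(x,q)$ with cost $c$ and multipliers bounded by $K$. For a node $s$ at depth $j$, write $x(s)$ and $q(s)$ for its labels, and $c(s)$ for the conditional expected cost of steps $j,\dots,N$. Fix small $\delta,\eta>0$.

By (3.2), each node $s$ has finitely many measurable rules $u^i:\Xi\to U$ and convex weights $\theta_i$ such that

$$\Big|\sum_i\theta_iEu^i-x(s)\Big|\le\eta,\qquad \sum_i\theta_iEF(\xi,u^i(\xi),q(s))\le\bar F(x(s),q(s))+\eta .$$

Divide the first $\nu'=\lfloor(1-\delta)\nu\rfloor$ periods into blocks $B_j$ with asymptotic proportions $\lambda_j$. Let $\nu'\beta_j$ be the disturbance budget left at the start of $B_j$, and let $\nu'\beta_{N+1}$ be what is left after $B_N$.

The policy starts at the root of the plan. At the start of $B_j$ it moves to a child $s_j$ of the current node that minimizes $c(s)-\langle q(s),\beta_j\rangle$. Call this minimum $R_j$. During $B_j$ it applies the rules of $s_j$ to the current observation, on consecutive sub-blocks with proportions $\theta_i$. The last $\nu-\nu'$ periods complete the decision budget and need no further review. If a prescribed decision is ever inadmissible, the policy switches to a fixed admissible completion.

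There are only finitely many rules, so almost surely Birkhoff's theorem applies to all of them. On every path through the plan, the prescribed decisions leave a budget per final period that is within $\eta/\delta+o(1)$ of $x$. If $\eta/\delta$ is small, Lemma 3.1(c) shows that this budget can be met. Thus no switch occurs for large $\nu$.

A minimum over the children is at most their average. Hence

$$R_{j+1}\le c(s_j)-\lambda_j\bar F(x(s_j),q(s_j))-\langle q(s_j),\beta_{j+1}\rangle .$$

This also holds for $j=N$ if we set $R_{N+1}=-\langle q(s_N),\beta_{N+1}\rangle$. Since $L_k(u,v)\le F_k(u,q)-\langle q,v\rangle$, it follows that

$$\frac1{\nu'}\sum_{k\in B_j}L_k(u_k,v_k)\le R_j-R_{j+1}+\lambda_j\eta+o(1),$$

uniformly in the disturbances. We also have $R_1\le c-\langle q,\beta_1\rangle$ and $\nu'|\beta_{N+1}|\le\sum_{k>\nu'}\kappa_k$. Summing over the blocks and adding the final periods gives

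$$\limsup C^\nu(\pi^\nu)\le(1-\delta)(c+\eta)-\langle q,y\rangle+\delta\bar\kappa(K+1).$$

The right side can be made arbitrarily close to $W_N(x,y)$ by choosing first the plan, then $\delta$, and then $\eta$. We have proved the following theorem.

**Theorem 6.1.** *Assume (H1)–(H3) and (6.1), and let $U$ be nonrandom.*

*(i) Almost surely, every sequence of policies satisfies $\liminf C^\nu(\pi^\nu)\ge W(x,y)$, and every sequence of $N$-round policies satisfies $\liminf C^\nu(\pi^\nu)\ge W_N(x,y)$.*

*(ii) For every $N$ and $\varepsilon>0$ there are $N$-round policies with*

$$\limsup C^\nu(\pi^\nu)\le W_N(x,y)+\varepsilon\qquad\text{almost surely}.$$

*Their construction depends on the law of the sample only through its marginal $P$.*

Thus $W(x,y)$ is the asymptotic optimal value, and foreknowledge of the sample would not improve it. By (5.3), the number of reviews needed for a given accuracy is bounded in terms of $\bar\kappa$ and the distance from $y$ to the boundary of $Y$ alone. By Example 5.5, a bounded number of preset reviews is not in general enough for exact asymptotic optimality.
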